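\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newenvironment{newreferences}
  {\section*{References}
   \begin{list}{}{\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}
   \setlength{\labelwidth}{0pt}\setlength{\labelsep}{0pt}
   \setlength{\leftmargin}{12pt}\setlength{\itemindent}{-12pt}}}
  {\end{list}}

\title{A Pencil-and-Paper Solution of\\ \textit{Baccara Chemin de Fer} under Model B2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ethier and Lee found all Nash equilibria of the casino game \textit{baccara chemin de fer} under Model B2, for every number of decks $d$ and every commission rate $0\le\alpha\le1/10$. For each $d$, the equilibrium is unique except for at most two values of $\alpha$. Their proof is a computer-assisted search through all discontinuities of Banker's best response.

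We prove the same theorem, with its explicit strategies and exceptional cases, without a search and without a computer. A sign condition shows that it is enough to verify one equilibrium. A single inequality then settles most of Banker's 484 decisions for all $d$ at once, and only 28 of them need exact formulas. We do not treat Model B3.
\medskip

\noindent\textbf{Classification}: MSC primary 91A05; secondary 91A60
\end{abstract}

\section{Introduction}

Kemeny and Snell (1957) solved \textit{baccara chemin de fer} for cards dealt with replacement. In the more realistic Model B2, the cards come from a $d$-deck shoe and are not replaced; Banker may use the values of both of his cards, whereas Player may use only his total. In the absence of a commission, this model was analyzed by Downton and Lockwood (1975) and solved for every $d$ by Ethier and G\'amez (2013), by a method of Foster (1964). Ethier and Lee (2023) solved it with a commission, and their theorem is our subject.

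Here are the rules. The shoe holds $16d$ cards of value 0 and $4d$ cards of each value $1,\ldots,9$. Hands are totaled modulo 10. Player and Banker each receive two concealed cards, and if either total is 8 or 9, the hands are compared at once. Otherwise Player takes a third card, face up, on 0--4, stands on 6--7, and may do either on 5. Banker then decides freely whether to take a third card. Player receives $1$, $0$, or $-1$ according as his final total is above, equal to, or below Banker's. Banker correspondingly receives $-1$, $0$, or $1-\alpha$. Throughout, $0\le\alpha\le1/10$.

Ethier and Lee extend Foster's method to bimatrix games. They trace the curves along which Banker's best response jumps, and they test every arc and every crossing for an equilibrium. This takes 89 tests when $d=6$. It is done by computer for each $d\le76$, and once more symbolically for $d\ge77$.

In Section~\ref{sec:lemma} we replace this search by a short monotonicity argument, which derives all equilibria from any one that is suitably mixed. In Section~\ref{sec:B2} we verify one equilibrium, using a closed formula for the number of two-card hands in a depleted shoe. Some arithmetic remains. It is recorded in Tables~\ref{tab:margins}--\ref{tab:sums}, whose entries were obtained by hand from the displayed formulas. The strategies to be verified are taken from Ethier and Lee, but none of their results is assumed. Their second theorem, which exhibits an equilibrium when Player too may use his individual cards (Model B3), is outside our scope.

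\section{A Lemma for Additive Bimatrix Games}\label{sec:lemma}

Suppose that player I makes one yes-or-no choice and player II makes $N$ of them. For a pair of mixed strategies, let $p$ and $y=(y_1,\ldots,y_N)$ be the respective probabilities of ``yes.''

\begin{lemma}[One equilibrium determines all]\label{lem:one}
Assume that the expected payoffs to players I and II have the form
\[
H(y)+p\,h(y)\qquad\text{and}\qquad G_0(p)+\sum_{l=1}^N y_lG_l(p),
\]
where $h(y)=h_0-\sum_{l=1}^N h_ly_l$. For $1\le l\le N$, assume that $h_l\ne0$ and that $G_l$ is affine, with a nonzero slope of the same sign as $h_l$. Let $0<p^*<1$, and suppose that some best response $y^*$ to $p^*$ satisfies $h(y^*)=0$ and has a coordinate in $(0,1)$. Then $(p,y)$ is a Nash equilibrium if and only if $p=p^*$, $y$ is a best response to $p^*$, and $h(y)=0$.
\end{lemma}

\begin{remark}
Multiplying the $G_l$ by suitable positive constants makes the game strategically zero sum without changing best responses. Such reductions are well known; see Moulin and Vial (1978) and, for a related coordinatewise rescaling, Korzhyk et al.\ (2011). In the zero-sum case the lemma expresses the concavity of the lower envelope that Foster's method maximizes.
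\end{remark}

\begin{proof}
Let $y$ be a best response to some $p\ne p^*$. Player II optimizes each coordinate separately, so
\[
(y_l-y_l^*)G_l(p)\ge0\ge(y_l-y_l^*)G_l(p^*).
\]
Hence $(p-p^*)h_l(y_l-y_l^*)\ge0$ for every $l$. This is strict if $0<y_l^*<1$, since then $G_l(p^*)=0\ne G_l(p)$, which forces $y_l\in\{0,1\}$. Summing gives $(p-p^*)h(y)<0$, so against $y$ player I prefers $p^*$ to $p$. Thus every equilibrium has $p=p^*$. Finally, $p^*$ is a best response to $y$ exactly when $h(y)=0$.
\end{proof}

\section{Model B2}\label{sec:B2}

Put $n:=4d$. Sums of card values are reduced modulo 10, and $[\,\cdot\,]$ around a condition denotes its indicator. Let $p$ be the probability that Player draws on 5. An information set of Banker is $l=((a,b),k)$, where $(a,b)$ is his hand, of total $j:=a+b\le7$, and $k$ is Player's third card ($\varnothing$ if there is none). We call $(j,k)$ the \textit{cell} of $l$, and write $y_l$ for the probability that Banker draws at $l$.

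All our counting rests on one formula. Remove a list $S=(u_1,\ldots,u_{|S|})$ of cards from the shoe. Let $r_i(S)$ be the number of them having value $i$, and let $c_i(S)$ be the number of pairs $\mu\le\nu$ with $u_\mu+u_\nu=i$. There remain $m_x=n+3n[x=0]-r_x(S)$ cards of value $x$. The number of ordered two-card hands of total $i$ is $\sum_xm_xm_{i-x}-\sum_{x:\,2x=i}m_x$, which expands to
\begin{equation}\label{w}
w_i(S)=16n^2+(9n^2-3n)[i=0]-2n[i\text{ even}]-2n|S|-6n\,r_i(S)+2c_i(S).
\end{equation}

Fix $l$, and let $R$ list the two or three cards that Banker sees. Let $\pi_i$ be the probability that Player, holding total $i$, makes the observed move, and let $t_i$ be his final total. That is,
\begin{alignat*}{3}
(\pi_0,\ldots,\pi_5)&=(1,1,1,1,1,p),&\quad t_i&=i+k&\quad&\text{if }k\ne\varnothing,\\
(\pi_5,\pi_6,\pi_7)&=(1-p,1,1),&t_i&=i&&\text{if }k=\varnothing,
\end{alignat*}
and the other $\pi_i$ vanish. Let $f(s,t)$ equal $1-\alpha$, $0$, or $-1$ according as $s>t$, $s=t$, or $s<t$, and put $\phi_{i,s}:=\pi_i\,(f(s,t_i)-f(j,t_i))$. Drawing a 0 changes nothing, so Banker's gain from drawing, summed over Player's hands and his own third cards, is
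\begin{equation}\label{g}
g_l(p)=\sum_{z=1}^9(n-r_z(R))\sum_i\phi_{i,j+z}\,w_i(R,z)=:A_l+pB_l-\alpha(C_l+pD_l).
\end{equation}
Here $A_l,B_l,C_l,D_l$ are polynomials in $n$ of degree at most 3.

Let $\omega_l$ be the number of ways to deal the cards of $R$, counting both orders of Banker's hand; if $k=\varnothing$, include a factor $13n-5$ for an unused sixth card. Multiply all expectations by the number of ordered six-card deals. The payoffs then have the form in Lemma~\ref{lem:one}, with $G_l=\omega_lg_l$. Since Player's payoff is the negative of Banker's payoff at $\alpha=0$, we have $h_l=\omega_lB_l$. The sign hypothesis is therefore the following statement.

\begin{lemma}[Sign condition]\label{lem:sign}
For every $l$ and $d$, the slope $B_l-\alpha D_l$ does not vanish on $0\le\alpha\le1/10$.
\end{lemma}

\begin{proof}
Up to sign, the slope is the sum of $f(j+z,t)-f(j,t)$, where $t:=t_5$, over Player's hands of total 5 and Banker's third cards $z$. Every value of $z$ occurs, by \eqref{w}. If $j<t$, no term is negative and those with $j+z=9$ are positive. If $j>t$, no term is positive and those with $j+z=0$ are negative.

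Let $j=t$. Each Player hand contributes $(1-\alpha)U-L$, where $U$ and $L$ count the remaining cards that raise and lower Banker's total. In the full shoe $U=(9-j)n$ and $L=jn$, and at most five cards are gone. So all contributions are positive if $j\le3$, and negative if $j\ge6$. If $j=5$, then $k\in\{0,\varnothing\}$, so $L\ge5n-4\ge4n\ge U$, with $L>U$ when Player holds $(0,5)$. If $j=4$, then $k=9$. Now Player's hands $(0,5)$ and $(6,9)$ contribute at least $0.9(5n-3)-(4n-1)>0$. At least $n^2/2$ unordered hands $(7,8)$ remain, each contributing at least $0.9(5n-2)-(4n-3)\ge3.2$. They outweigh the at most $2n^2$ hands $(1,4)$ and $(2,3)$, each contributing at least $0.9(5n-4)-(4n-1)\ge-0.6$.
\end{proof}

It remains to verify one equilibrium. Banker will mix at $((0,6),\varnothing)$, which we denote by the subscript $*$. There \eqref{w} gives $w_5(R,z)=16n^2-6n-6n[z=5]+2[z\in\{5,9\}]$, and hence $B_*=(11n-2)(16n^2-6n)-12n^2+6n$. The other coefficients are found in the same way:
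\begin{alignat*}{2}
A_*&=-144n^3+144n^2-44n+4,&\qquad B_*&=176n^3-110n^2+18n,\\
C_*&=-16n^3+4n^2-2n,&D_*&=96n^3-58n^2+10n.
\end{alignat*}
The zero of $g_*$ is
\begin{equation}\label{p}
p^*=\frac{(8d-1)(12d-1)(24d-1)-2\alpha d(128d^2-8d+1)}{2d(1408d^2-220d+9)-2\alpha d(768d^2-116d+5)}.
\end{equation}
Put $p_\infty:=(9-\alpha)/(11-6\alpha)$, which lies in $(0.818,0.856)$. Then
\begin{equation}\label{theta}
p^*=p_\infty-\theta/n\quad\text{with}\quad0.3<\theta<0.34.
\end{equation}
Indeed, $\theta$ is the quotient of $g_*(p_\infty)$ by $(B_*-\alpha D_*)/n$. The former lies between $54n^2-29.3n+4$ and $54.5n^2-29.2n+4$, and the latter between $166.4n^2-104.2n+17$ and $176n^2-110n+18$. In particular, $0.73<p^*<0.86$.

We describe Banker's response by comparison with the strategy $y^0$ that draws exactly when $j\le J(k)$:
\[
\begin{array}{c|ccccccccccc}
k&0&1&2&3&4&5&6&7&8&9&\varnothing\\\hline
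J(k)&3&3&4&4&5&5&6&6&2&3&5
\end{array}
\]
This is the mandatory drawing rule of \textit{punto banco}. Call the cells $(3,8)$, $(4,1)$, $(5,4)$, $(6,6)$, and $(6,\varnothing)$ \textit{critical}. They contain 28 information sets. For the other 456 an estimate suffices. It charges each visible card a separate cost, in the spirit of the effects of removal used in blackjack (Griffin, 1979).

\begin{lemma}[Noncritical cells]\label{lem:easy}
Let $d\ge1$, $0\le\alpha\le1/10$, and $0.73\le p\le0.86$. Outside the critical cells, the move prescribed by $y^0$ is strictly better for Banker than the other move.
\end{lemma}

\begin{proof}
First let $k=\varnothing$. If $j\le4$, standing loses for certain. If $j=7$, drawing can help only against a total of 7, and even then at most $2n$ cards help while at least $7n-4$ hurt. If $j=5$, Player's totals 5, 6, and 7 contribute to $g_l$ at least $-0.27\cdot16n^2\cdot5n$, $10n^2(4n-4)$, and $0$, and the sum is positive.

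Now let $k\ne\varnothing$. Put $\sigma:=1$ if $y^0$ draws and $\sigma:=-1$ otherwise. Define
\begin{gather*}
V_0:=25n^2-13n,\qquad V_1=V_3=V_5:=16n^2-8n,\qquad V_2=V_4:=16n^2-10n,\\
X_s:=\sigma\sum_{i=0}^5V_i\phi_{i,s},\qquad
Y_i:=\sigma\sum_{s=0}^9\phi_{i,s}=\sigma\pi_i\big((1-\alpha)(9-t_i)-t_i-10f(j,t_i)\big),\\
\Lambda:=\sum_{i=0}^5V_iY_i,\qquad e(u):=\max(X_{j+u},0)+6n^2Y_u.
\end{gather*}
We claim that
\begin{equation}\label{bound}
\sigma g_l\ge n\Lambda-e(a)-e(b)-e(k)-(60n^2+160n).
\end{equation}
Write $r_i=r_i(R)$ and $c_i=c_i(R,z)$. By \eqref{w},
\[
-r_zV_i-6n^2[i=z]\le(n-r_z)\,w_i(R,z)-n(V_i-6nr_i)\le2nc_i.
\]
The array $(\sigma\phi_{i,s})$ has entries in $[-2,2]$, and no column contains both signs. In \eqref{g}, use the lower bound in the nonnegative columns and the upper bound in the others. The terms $n(V_i-6nr_i)$ and $-r_zV_i$ produce $n\Lambda-e(a)-e(b)-e(k)$. Since $\sum_ic_i=10$, the remaining terms cost at most $\max(12n^2,40n)=12n^2$ for each $z\le5$, and at most $40n$ for each $z\ge6$. This proves \eqref{bound}. In cell $(6,7)$ the error $60n^2+160n$ may be replaced by $120n$, because only three columns have a negative entry and no $\phi_{z,6+z}$ is positive.

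\emph{One deck.} When $n=4$, we have $V=(348,224,216,224,216,224)$, and we want
\[
M:=4\Lambda-e(a)-e(b)-e(k)>1600.
\]
A lower bound for $M$ that depends only on the cell is
\[
M':=4\Lambda-3\max_sX_s-288\max_iY_i.
\]
Replacing $j$ by $j-\sigma$ adds a constant $\epsilon_i\ge0$ to row $i$ of the array, and so increases $M'$ by at least $\sum_i(37V_i-2880)\epsilon_i\ge0$. For each $k$, therefore, we need $M'$ for at most two values of $j$. Both $M$ and $M'$ are concave in $p$ and in $\alpha$ separately, so it is enough to evaluate them at the corners of $[0.73,0.86]\times[0,0.1]$. The results are in Table~\ref{tab:margins}. For example, the tightest entry comes from $((5,8),9)$ at $(p,\alpha)=(0.73,0.1)$, where
\[
(Y_0,\ldots,Y_5)=(1,-0.9,-2.8,-4.7,2.4,7.665),\quad\Lambda=724.16,\quad e(5)=1240.928,
\]
and $e(8)=e(9)=0$, so $M=1655.712$. The table omits only $((3,3),7)$, where $M\ge643.2$ exceeds the reduced error $480$. This settles $d=1$. The same evaluations give $\Lambda>700$ in every noncritical cell; where $M'$ is used, this follows from $4\Lambda\ge M'$.

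\emph{More decks.} Fix $p$ and $\alpha$, divide the right side of \eqref{bound} by $n^2$, and increase $n$ from 4 to 8 or more. The term $\Lambda/n$ is affine in $n$, with slope
\[
25Y_0+16(Y_1+\cdots+Y_5)=(\Lambda|_{n=4}+2Y_0+8Y_2+8Y_4)/14>26,
\]
since $|Y_i|\le18$. So it gains more than 104. Each of the three costs $e(u)/n^2$ grows by at most $2(13+3\cdot8+2\cdot10)/4=28.5$, and the error term, in either form, shrinks. The bound thus stays positive.
\end{proof}

\begin{table}[htb]
\caption{\label{tab:margins}Strict lower bounds, in hundreds, for $M'$ and $M$ when $d=1$, $0.73\le p\le0.86$, and $0\le\alpha\le1/10$. The bounds for $M$ hold for all hands in the listed cells, except at $((3,3),7)$.}
\[
\begin{array}{l|cccccccccc}
\hline
k&0&1&2&3&4&5&6&7&8&9\\\hline
\text{draw},\ j\le&3&3&3&4&4&5&5&2&2&2\\
M'&32&81&130&29&127&36&70&39&66&122\\\hline
\text{stand},\ j\ge&5&5&5&6&6&6&7&7&&4\\
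M'&131&86&39&142&95&43&132&47&&45\\\hline
\text{other noncritical }j&4&&4&5&&&&\text{3--6}&\text{4--7}&3\\
M&39&&19&40&&&&18&37&16\\\hline
\end{array}
\]
\end{table}

In the critical cells we use \eqref{g} exactly. Table~\ref{tab:exact} gives its coefficients, together with some values of
\[
\gamma_l(d,\alpha):=g_l(p^*)/n^2.
\]

\begin{table}[htbp]
\caption{\label{tab:exact}The critical cells. The first line of each block gives the coefficients of $n^3$ in $A_l,B_l,C_l,D_l$. The line for each hand gives the coefficients of $n^2,n,1$, followed by rounded values of $\gamma_l(d,\alpha)$.}
\footnotesize
\setlength{\arraycolsep}{4pt}
\[
\begin{array}{l|cccc|rrrr}
\hline
&A&B&C&D&\gamma(1,0)&\gamma(1,0.1)&\gamma(2,0)&\gamma(2,0.1)\\\hline
\text{cell }(3,8)&-53&48&-71&96\\
(0,3)&85,-34,2&-30,2,0&81,-28,2&-70,12,0&-15.2&-13.4&-67.1&-62.6\\
(1,2)&85,-42,6&-46,10,0&81,-30,4&-86,20,0&-27.3&-24.8&-79.7&-74.5\\
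(4,9)&131,-62,2&-14,-6,0&109,-46,2&-70,12,0&34.2&34.1&-12.9&-10.5\\
(5,8)&108,-53,6&-32,-12,0&107,-50,12&-106,20,0&-0.7&1.4&-49.3&-44.5\\
(6,7)&99,-82,40&-14,-8,6&98,-59,22&-70,20,-2&-0.5&0.5&-46.9&-43.4\\\hline
\text{cell }(4,1)&-107&112&-18&48\\
(0,4)&-53,62,-10&-100,38,-8&-44,30,-4&-46,18,-4&-202.0&-191.2&-277.4&-258.6\\
(1,3)&-25,90,-28&-100,26,0&-60,52,-8&-46,12,0&-170.0&-158.1&-247.2&-227.2\\
(2,2)&19,136,-74&-100,28,0&-16,92,-44&-30,6,0&-117.0&-111.4&-198.0&-184.0\\
(5,9)&15,22,-8&-142,44,0&-16,12,-2&-64,22,0&-173.5&-165.1&-246.4&-230.3\\
(6,8)&225,-114,22&-68,4,0&89,-57,12&-30,2,0&51.7&51.1&0.8&7.2\\
(7,7)&241,-78,2&-68,4,0&114,-46,4&-30,2,0&75.5&72.1&21.0&24.7\\\hline
\text{cell }(5,4)&-1&16&35&0\\
(0,5)&-67,12,8&-30,16,-2&-62,13,4&0,0,0&-39.5&-46.4&4.5&-13.9\\
(1,4)&-343,246,-14&-40,22,-12&-227,138,-4&0,0,0&-265.1&-258.9&-249.9&-253.7\\
(2,3)&-419,260,-6&-24,10,-2&-227,128,-2&0,0,0&-327.0&-320.1&-312.6&-315.8\\
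(6,9)&-80,39,-2&-24,10,-2&-67,24,0&0,0,0&-43.0&-49.6&-1.1&-19.1\\
(7,8)&-55,38,-10&-24,10,-2&-67,40,-10&0,0,0&-18.8&-25.6&23.6&5.5\\\hline
\text{cell }(6,6)&53&-48&107&-32\\
(0,6)&27,-28,4&30,-2,0&-67,10,0&22,-2,0&112.0&78.7&171.5&99.1\\
(1,5)&-62,15,4&64,-24,0&-86,27,-2&50,-22,0&54.9&22.1&112.2&40.5\\
(2,4)&-60,-7,6&62,-16,0&-74,5,0&38,-8,0&51.5&18.8&110.7&38.9\\
(3,3)&-238,135,-8&30,0,0&-163,64,-4&22,0,0&-112.6&-137.7&-73.2&-136.6\\
(7,9)&34,-25,0&30,-6,0&-49,8,0&22,-4,0&118.8&83.7&178.4&104.3\\
(8,8)&34,-29,0&30,0,0&-49,6,0&22,0,0&118.9&83.8&178.5&104.4\\\hline
\text{cell }(6,\varnothing)&-144&176&-16&96\\
(0,6)&144,-44,4&-110,18,0&4,-2,0&-58,10,0\\
(1,5)&160,-36,0&-176,40,0&42,0,-4&-94,20,0\\
(2,4)&78,-2,0&-110,12,0&-10,20,-4&-58,6,0\\
(3,3)&-18,26,-24&-78,0,0&-58,52,-24&-42,0,0\\
(7,9)&128,-52,8&-126,26,0&26,-8,0&-74,16,0\\
(8,8)&174,-70,24&-142,32,0&38,4,0&-74,16,0\\\hline
\end{array}
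\]
\end{table}

\begin{lemma}[Critical cells]\label{lem:critical}
Let $d\ge1$ and $0\le\alpha\le1/10$. Against $p^*$, Banker strictly prefers to depart from $y^0$ at $((8,8),\varnothing)$ and in the cases listed in Table~\ref{tab:depart}. Each threshold $\alpha_i=\alpha_i(d)$ in that table is the unique zero in $(0,1/10)$ of the corresponding $\gamma_l(d,\cdot)$. Banker is indifferent at that $l$ when $\alpha=\alpha_i$, and he is always indifferent at $((0,6),\varnothing)$. In all other cases he strictly prefers to follow $y^0$. Moreover, $\alpha_1<\alpha_2$, $\alpha_4<\alpha_0$, and $\alpha_5<\alpha_0$ whenever both sides are defined.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:easy}, only the critical cells need attention.

\emph{The cell $(6,\varnothing)$.} At $p^*$ we have $g_l=g_l-g_*$, and the cubic terms cancel. For the hands $(1,5)$, $(2,4)$, $(3,3)$, and $(7,9)$, Table~\ref{tab:exact} and $0.73<p^*<0.86$ bound this difference above by $-27n^2+57n+4<0$. For $(8,8)$, the difference decreases in both $p$ and $\alpha$. By \eqref{theta}, it is at least its value at $p=0.856-0.3/n$ and $\alpha=0.1$. That value is $0.5776n^2-6.0096n+15.98$, which has no real zero and so is positive.

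\emph{The other cells, $d\le2$.} The combination $g_l-(D_l/D_*)g_*$ has no term in $\alpha p$. Hence $\gamma_l$ is an affine function of $\alpha$ plus $\kappa p^*$, where $\kappa=(B_l-D_lB_*/D_*)/n^2$ satisfies $|\kappa|<1000$. For $d=1$ and $d=2$, respectively,
\[
p^*=\frac{3542-484\alpha}{4788-2628\alpha}\qquad\text{and}\qquad p^*=\frac{32430-3976\alpha}{41608-22760\alpha},
\]
and both second derivatives lie in $(0,1/2)$. Thus $\gamma_l$ differs from its chord over $[0,0.1]$ by less than $1000\cdot\frac12\cdot(0.1)^2/8<0.7$. So whenever the two endpoint values in Table~\ref{tab:exact} have the same sign, that sign persists between them. In the three remaining cases there is exactly one zero, because $(B_*-\alpha D_*)\gamma_l$ has degree at most 2 in $\alpha$. These zeros are $\alpha_1$, $\alpha_2$, and $\alpha_3$. As $\gamma_l(1,0.03)$ is positive at $((5,8),8)$ and negative at $((6,7),8)$, we have $\alpha_1<0.03<\alpha_2$.

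\emph{The other cells, $d\ge3$.} Now $n\ge12$ and $0.78<p^*<0.86$. Let a superscript $(m)$ denote the coefficient of $n^m$. By \eqref{theta}, $\gamma_l=\lambda n+\rho$, where
\begin{align*}
\lambda&:=A^{(3)}-\alpha C^{(3)}+p_\infty(B^{(3)}-\alpha D^{(3)}),\\
\rho&:=-\theta(B^{(3)}-\alpha D^{(3)})+\sum_{m=0}^2\big(A^{(m)}-\alpha C^{(m)}+p^*(B^{(m)}-\alpha D^{(m)})\big)n^{m-2}.
\end{align*}
Set aside $((1,4),4)$, $((2,3),4)$, and $((3,3),6)$. For the other hands, Table~\ref{tab:exact} gives
\[
\begin{array}{c|cccc}
\text{cell}&(3,8)&(4,1)&(5,4)&(6,6)\\\hline
\lambda&<-13&<-13.4&>9&>3.9\\
\rho&<122&<156&>-107&>-15
\end{array}
\]
so $\gamma_l$ has the sign of $\lambda$, in agreement with $y^0$.

At the three sets put aside, $\gamma_l$ increases with $d$. Indeed, adding a deck raises $\lambda n$ by more than 15. It changes $\theta$, $p^*$, and $1/n$ by at most $0.04$, $0.03$, and $1/48$, and hence changes $\rho$ by less than 8. Also, $\gamma_l$ strictly decreases in $\alpha$. To see this, note that
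\[
n^2\frac{\partial\gamma_l}{\partial\alpha}=(B_l-\alpha D_l)\frac{\partial p^*}{\partial\alpha}-(C_l+p^*D_l),\qquad
\frac{\partial p^*}{\partial\alpha}=\frac{C_*+p^*D_*}{B_*-\alpha D_*}\in(0,1).
\]
At the first two sets $D_l=0$ and $0<B_l<16n^3<C_l$, and at the third $B_l-\alpha D_l<0<C_l+p^*D_l$. All signs are therefore determined by the following rounded values:
\[
\begin{array}{lllll}
((1,4),4):&\gamma(7,0)=-32.3,&\gamma(8,0)=14.9,&\gamma(9,0.08)=-5.0,&\gamma(10,0.1)=14.5;\\
((2,3),4):&\gamma(9,0)=-0.6,&\gamma(10,0)=47.0,&\gamma(11,0.09)=-1.1,&\gamma(12,0.1)=24.6;\\
((3,3),6):&\gamma(3,0)=-23.5,&\gamma(4,0)=28.8,&\gamma(11,0.1)=-6.2,&\gamma(12,0.1)=9.4.
\end{array}
\]
They yield the first three lines of Table~\ref{tab:depart}. Finally, at $((3,3),6)$ we have $\gamma(8,0.08)>6$ and $\gamma(10,0.09)>15$. Hence $\alpha_4<0.08<\alpha_0$ for $d=8,9$, and $\alpha_5<0.09<\alpha_0$ for $d=10,11$.
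\end{proof}

The last task is to make Player indifferent. We know the coefficients $h_l$, so one value of $h$ suffices, and we compute $h(y^0)$. By exchangeability, we may deal Banker's cards $a,b$ first, then cards $k$ and $z$ reserved as Player's and Banker's third cards, and Player's hand last. If Player holds 5 and $j=a+b\le7$, his gain from drawing against $y^0$ is
\[
\psi_j(k,z):=f\big(j+z[j\le5],\,5\big)-f\big(j+z[j\le J(k)],\,5+k\big),\quad\text{evaluated at }\alpha=0.
\]
By \eqref{w}, he holds 5 in $16n^2-8n-6nr_5+2c_5$ ways, where $r_5$ and $c_5$ refer to the list $(a,b,k,z)$. Let $\Sigma_1$, $\Sigma_2$, and $\Sigma_3$ be the sums of $\chi=\psi_j$, $r_5\psi_j$, and $c_5\psi_j$ over all deals of these four cards with $j\le7$. For fixed $a$ and $b$, the sum over the other two cards is
\begin{equation}\label{inner}
\sum_{k,z}m_km_z\,\chi(k,z)-\sum_km_k\,\chi(k,k),\qquad m_x=n+3n[x=0]-[x=a]-[x=b].
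\end{equation}
For example, with $\chi=\psi_0$ this equals $-13n^2+29n-6$ for each of the $n^2-n$ ordered hands $(5,5)$, and $-13n^2+3n$ for each of the other $24n^2-4n$ hands of total 0. That gives the first entry of Table~\ref{tab:sums}. From the totals in the table,
\begin{equation}\label{h}
h(y^0)=(16n^2-8n)\Sigma_1-6n\Sigma_2+2\Sigma_3=n^2(13744n^4-13432n^3+2624n^2+748n-248).
\end{equation}

\begin{table}[htbp]
\caption{\label{tab:sums}The sum of \eqref{inner} over Banker's ordered hands of total $j$. Entries are the coefficients of $n^4,n^3,n^2,n$; there are no constant terms.}
\[
\begin{array}{c|rrrr|rrrr|rrrr}
\hline
j&\multicolumn{4}{c|}{\Sigma_1}&\multicolumn{4}{c|}{\Sigma_2}&\multicolumn{4}{c}{\Sigma_3}\\\hline
0&-325&166&-47&6&-376&284&-132&24&-572&324&-64&0\\
1&-304&78&2&0&-182&70&0&0&-200&56&0&0\\
2&-400&132&-16&0&-226&104&-4&0&-248&34&8&0\\
3&-448&-36&40&0&-248&74&-8&0&-288&-2&0&0\\
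4&0&-196&70&-12&-64&44&-12&0&54&-68&0&0\\
5&-288&204&-28&0&-496&456&-80&0&-668&592&-100&0\\
6&1584&-772&136&-12&358&-140&12&0&610&-232&32&0\\
7&1040&-370&30&0&210&-76&8&0&400&-86&0&0\\\hline
\text{total}&859&-794&187&-18&-1024&816&-216&24&-912&618&-124&0\\\hline
\end{array}
\]
\end{table}

\begin{table}[htbp]
\caption{\label{tab:depart}Banker's departures from $y^0$ outside the cell $(6,\varnothing)$, and their contributions $\Delta_l$ to \eqref{q}. Where two numbers are shown, they are for $d=1$ and $d=2$.}
\small
\[
\begin{array}{llll}
\hline
l&\text{move}&\text{made exactly when}&\Delta_l\\\hline
((1,4),4)&\text{stand}&d\le7,\text{ or }d\in\{8,9\}\text{ and }\alpha>\alpha_4&1024d^4-896d^3+248d^2-34d+3\\
((2,3),4)&\text{stand}&d\le9,\text{ or }d\in\{10,11\}\text{ and }\alpha>\alpha_5&1024d^4-384d^3+40d^2-2d\\
((3,3),6)&\text{stand}&d\le3,\text{ or }4\le d\le11\text{ and }\alpha>\alpha_0&-1536d^4+624d^3-60d^2\\
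((6,9),4)&\text{stand}&d\le2&678,\ 13468\\
((0,5),4)&\text{stand}&d=1,\text{ or }d=2\text{ and }\alpha>\alpha_3&2424,\ 51184\\
((7,8),4)&\text{stand}&d=1&678\\
((6,8),1)&\text{draw}&d\le2&-6096,\ -106048\\
((7,7),1)&\text{draw}&d\le2&-2286,\ -46396\\
((4,9),8)&\text{draw}&d=1&-2824\\
((5,8),8)&\text{draw}&d=1\text{ and }\alpha>\alpha_1&-1884\\
((6,7),8)&\text{draw}&d=1\text{ and }\alpha>\alpha_2&-2822\\\hline
\end{array}
\]
\end{table}

We now modify $y^0$ as Lemma~\ref{lem:critical} requires. Drawing at $((8,8),\varnothing)$ subtracts
\[
n(n-1)(13n-5)(176n^3-142n^2+32n)
\]
from \eqref{h}. Each departure in Table~\ref{tab:depart} adds $\pm\omega_lB_l=:8n^2\Delta_l$, with the plus sign for standing. Drawing with probability $q$ at $((0,6),\varnothing)$ subtracts $8n^2(13n-5)B_*q$. So $h=0$ exactly when
\begin{equation}\label{q}
q=\frac{366592d^4-67344d^3-2456d^2+1017d-51+\sum_l\Delta_l}{8d(52d-5)(1408d^2-220d+9)},
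\end{equation}
where the sum runs over the departures made. In every case $0<q<1$. For $d=1$ the numerator is 290383, 288499, or 285677, and the denominator is 450072. For $d=2$ the numerator is 5183690 or 5234874, and the denominator is 8238384. For $d\ge3$ the numerator lies between $3\cdot10^5d^4$ and $4\cdot10^5d^4$, and the denominator exceeds $5\cdot10^5d^4$.

Lemma~\ref{lem:one} now applies, so the equilibria are exactly the pairs consisting of $p^*$ and a best response with $h=0$. If $\alpha$ is not a threshold, Banker has two pure best responses, and only the mixture \eqref{q} has $h=0$. If $\alpha$ is a threshold, he has four, because the thresholds for a given $d$ are distinct. Since $0<q<1$ on both sides of the threshold, $h$ is positive at the two that stand at $((0,6),\varnothing)$ and negative at the two that draw. The plane $h=0$ therefore cuts the tetrahedron of their mixtures in a quadrilateral, whose four vertices are the equilibrium strategies of support size 2. This completes the proof of Theorem 1 of Ethier and Lee (2023), which we state in our notation.

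\begin{theorem}
Under Model B2, let $d\ge1$ and $0\le\alpha\le1/10$. In every Nash equilibrium of \textit{baccara chemin de fer}, Player draws on $5$ with probability \eqref{p}. The equilibrium is unique unless $\alpha$ is one of the following values, defined in Lemma~\ref{lem:critical}:
\[
\begin{array}{c|ccccc}
d&1&2&4,5,6,7&8,9&10,11\\\hline
\alpha&\alpha_1<\alpha_2&\alpha_3&\alpha_0&\alpha_4<\alpha_0&\alpha_5<\alpha_0
\end{array}
\]
In the unique equilibrium, Banker draws at $((0,6),\varnothing)$ with probability \eqref{q}, draws at $((8,8),\varnothing)$, makes the departures in Table~\ref{tab:depart}, and otherwise follows $y^0$. At each exceptional value, Banker has exactly four equilibrium strategies of support size $2$, and his equilibrium strategies are precisely their mixtures.
\end{theorem}

The computations of Ethier and Lee provide an independent check on our arithmetic. At $d=6$, Table~\ref{tab:exact} reproduces the 15 of their best-response-discontinuity curves that belong to critical cells, and \eqref{q} agrees with each of their formulas for Banker's mixing probability in the unique equilibrium.

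\section{Summary}

Under Model B2, a commission of at most ten percent never reverses the direction in which Player's drawing probability influences one of Banker's decisions. For this reason a single mixed equilibrium determines all equilibria, and Banker's best responses to other Player strategies need not be found. Verifying that equilibrium takes the counting formula \eqref{w}, the inequality \eqref{bound}, exact formulas at 28 information sets, and one evaluation of Player's gain from drawing.

\begin{newreferences}

\item Downton, F. and Lockwood, C. (1975) Computer studies of baccarat, I: Chemin-de-fer. \textit{J. Roy. Statist. Soc., Ser. A} \textbf{138} (2) 228--238.

\item Ethier, S. N. and G\'amez, C. (2013) A game-theoretic analysis of \textit{baccara chemin de fer}. \textit{Games} \textbf{4} (4) 711--737.

\item Ethier, S. N. and Lee, J. (2023) A game-theoretic analysis of \textit{baccara chemin de fer}, II. arXiv:2308.00118.

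\item Foster, F. G. (1964) A computer technique for game-theoretic problems I: Chemin-de-fer analyzed. \textit{Computer J.} \textbf{7} (2) 124--130.

\item Griffin, P. A. (1979) \textit{The Theory of Blackjack}. GBC Press, Las Vegas.

\item Kemeny, J. G. and Snell, J. L. (1957) Game-theoretic solution of baccarat. \textit{Amer. Math. Monthly} \textbf{64} (7) 465--469.

\item Korzhyk, D., Yin, Z., Kiekintveld, C., Conitzer, V., and Tambe, M. (2011) Stackelberg vs.\ Nash in security games: An extended investigation of interchangeability, equivalence, and uniqueness. \textit{J. Artificial Intelligence Res.} \textbf{41} 297--327.

\item Moulin, H. and Vial, J.-P. (1978) Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. \textit{Internat. J. Game Theory} \textbf{7} (3--4) 201--221.

\end{newreferences}

\end{document}
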